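# Sampling Within Clusters: Zero-Temperature Annealing on Hard Random k-SAT for Large k

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid SAT samplers use a random walk to reach a cluster of solutions, and Metropolis moves to spread out inside it. We analyze the second step on random $k$-SAT for $k\ge30$, at every clause density from $(2^k/k)(\ln k+\ln\ln k+16)$ up to the satisfiability threshold. With high probability, zero-temperature annealing becomes near-uniform on the cluster of a uniformly random solution within $n^{1+9/\kappa}$ steps, where $\kappa\ge14$ is an explicit function of $k$ and the density. For all sufficiently large $k$, we also show that $n^{1+1/(50\kappa)}$ steps are too few, and that some exceptional clusters require $\exp(n^{\Omega(1)})$ steps. The proofs rest on a comparison between uniformly random and planted solutions that holds at every density and loses only a factor of two per clause examined.

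## Introduction

We study how quickly local moves explore the solutions of a hard random formula. Call two solutions adjacent if they differ in one variable, and call the connected components *clusters*. Wei, Erenrich, and Selman (2004) proposed a sampler that works in two phases. Random walk moves find a cluster, and simulated annealing (SA) moves then even out the probabilities inside it. They proved that SA at zero temperature is uniform on the cluster in the limit. They singled out the speed of convergence as a key question and gave experimental evidence that it is fast.

Much is now known at lower densities. Recent work samples the solutions of random $k$-SAT up to the reconstruction threshold, whose leading term is $2^k\ln k/k$ (arXiv:2612.35227; arXiv:2612.37672; see also Wang et al. 2026). Beyond this order of density, the solution space shatters and most variables of a typical solution are frozen (Achlioptas & Coja-Oghlan 2008; see also Achlioptas & Ricci-Tersenghi 2009). This regime extends to the satisfiability threshold, near $2^k\ln2$. It is where the two-phase picture matters, and to our knowledge no bound on mixing inside its typical clusters was known.

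The difficulty is that a uniformly random solution depends on the whole formula. The usual remedy is to plant a solution first and draw the formula afterwards. For $k$-SAT, the transfer from that model loses a factor exponential in the number $n$ of variables. It therefore cannot exclude a single obstruction on $n^{0.01}$ variables, although one such obstruction can make SA superpolynomially slow. Fine descriptions of clusters are available in other settings. These include planted instances (Alon & Kahale 1997), satisfiable formulas far above the threshold (Coja-Oghlan, Krivelevich, & Vilenchik 2007), and symmetric models such as regular NAE-SAT (Sly, Sun, & Zhang 2016).

We remove the exponential loss. We show that, seen from a uniformly random solution, any $s$ specified clauses occur with probability at most $(2r)^s$, where $r$ is the rate of a clause in the planted model. The proof is a short rank argument. It uses no second moment calculation and applies equally in the condensation regime just below the threshold.

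From this comparison we obtain a polynomial mixing bound for the typical cluster. For large $k$ we also determine the excess of the exponent over 1 up to a constant factor, and we show that exceptionally slow clusters exist. We do not give a method for reaching each cluster with the right probability, and our results say nothing about 3-SAT.

## Random Formulas and Their Clusters

There are $2^k\binom nk$ clauses on $k$ distinct variables. In the random formula $\Phi$, each appears an independent Poisson($r$) number of times, where $r$ is chosen to make the expected total $\alpha n$. The parameters $k$ and $\alpha$ are fixed and $n\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

Let $Z(\Phi)$ be the number of solutions, let $\sigma$ be a uniformly random solution, and let $C(\sigma)$ be its cluster. An event that mentions $\sigma$ is understood to include the event that $\Phi$ is satisfiable.

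By *the walk* we mean SA at zero temperature. It picks a uniformly random variable and flips it if the result is a solution. Its transition matrix is $P$.

Put
$$\lambda=\frac{k\alpha}{2^k}=r\binom{n-1}{k-1},\qquad \kappa=\lambda-\ln(k\lambda),\qquad \delta=e^{-\kappa}=k\lambda e^{-\lambda}.$$
Except in Theorem 4, we assume
$$k\ge30,\qquad \frac{2^k}{k}(\ln k+\ln\ln k+16)\le\alpha\le2^k\ln2. \tag{1}$$
This implies $\kappa\ge14$, and hence $\delta<10^{-6}$. The lower limit differs only in the constant 16 from the predicted onset of freezing in typical solutions, where the constant is $1+o_k(1)$ (Semerjian 2008).

Theorems 2 and 3 use one outside result. For all large $k$ there is a threshold $\alpha_s$ such that $\Phi$ is w.h.p. satisfiable for $\alpha<\alpha_s$ and unsatisfiable for $\alpha>\alpha_s$ (Ding, Sly, & Sun 2022). Moreover,
$$\alpha_s=2^k\ln2-\tfrac12(1+\ln2)+o_k(1) \tag{2}$$
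(Coja-Oghlan & Panagiotou 2016).

We describe clauses relative to $\sigma$. The *type* of a clause is the pair $(e,T)$, where $e$ is its set of variables and $T\subseteq e$ is the nonempty set of variables whose literals are true under $\sigma$. Given $\sigma$, the type determines the clause. A clause is *critical for* $u$ if $T=\{u\}$.

A set $K$ of variables is *locked* if each $u\in K$ has a critical clause with $e\subseteq K$. A union of locked sets is locked, so there is a largest one. We call it the *core* $K$ and call the other variables *free*. The core is found by repeatedly deleting variables that have no critical clause inside the remaining set.

No core variable can be the first to flip, so the core variables are constant on $C(\sigma)$. It follows that all solutions in $C(\sigma)$ have the same core.

A clause is *residual* if $T\cap K=\emptyset$. A residual clause has at least two free variables, since otherwise its only free variable could be added to $K$. Join two free variables if they share a residual clause, and call the connected pieces *components*. Once the core is fixed, the formula splits over the components. Thus $C(\sigma)$ is a Cartesian product of connected graphs, one for each component.

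## Sampling results

Our main result concerns the cluster of a typical solution.

**Theorem 1** *Assume (1). Except with probability $O(n^{-2})$, either $\Phi$ is unsatisfiable or $C=C(\sigma)$ has the following properties.*

*(a) The core has at least $(1-\frac1{k\lambda})n$ variables, and every component has at most $6\ln n/\kappa$ variables.*

*(b) For all $\tau,\tau'\in C$ and all $t\ge n^{1+9/\kappa}$,*
$$\bigl|\,|C|\,P^t(\tau,\tau')-1\,\bigr|\le1/n .$$

*(c) The size $|C|$ can be computed exactly in polynomial time from $\Phi$ and any $\tau\in C$.*

The exponent in (b) is below $1.65$ throughout the range, and it is $1+O(1/k)$ near the satisfiability threshold. Conditioning on the number of clauses gives the same theorem for exactly $\lfloor\alpha n\rfloor$ independent clauses, with failure probability $O(n^{-3/2})$.

By Markov's inequality, w.h.p. the clusters satisfying (a)–(c) contain all but a $1/n$ fraction of the solutions. Suppose that any search procedure stops in such a cluster $C$ with probability $P_C$, and that we then run the walk for $\lceil n^{1+9/\kappa}\rceil$ steps. Every solution in $C$ is output with probability
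$$(1\pm1/n)\,P_C/|C|.$$
This is the relation that Wei, Erenrich, and Selman proposed as an explanation of their experiments.

One might expect $O(n\log n)$ steps to suffice, as they do on a hypercube. They do not.

**Theorem 2** *Assume (1) and let $k$ be sufficiently large. W.h.p., either $\Phi$ is unsatisfiable or the walk started at $\sigma$ has total variation distance at least $1/3$ from the uniform distribution on $C(\sigma)$ at all times $t\le n^{1+1/(50\kappa)}$.*

Thus the typical mixing time is $n^{1+\Theta(1/\kappa)}$, with absolute implied constants. The restriction to typical clusters is also necessary.

**Theorem 3** *Assume (1), let $k$ be sufficiently large, and let $\alpha<\alpha_s$. There is a $c=c(k,\alpha)>0$ such that w.h.p. $\Phi$ has a cluster with the following property. From all but an $o(1)$ fraction of its solutions, the walk stays at total variation distance at least $1/3$ from uniform for $\exp(n^c)$ steps.*

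## Removing the loss: Comparison with a planted solution

If a solution is planted, the types occur independently at rate $r$. The next theorem compares a uniformly random solution with this model from both sides.

For later use we allow a fixed set of *admissible* assignments. In that case $Z$ counts the admissible solutions, and $\sigma$ is uniform among them.

**Theorem 4** *The following hold for all $k$, $n$, $r$ and every admissible set.*

*(a) Suppose that an admissible assignment $\tau$ satisfies a formula $\Phi_1$, and that $\Phi_0\subseteq\Phi_1$. Then*
$$\frac{\Pr[\Phi=\Phi_1,\ \sigma=\tau]}{\Pr[\Phi=\Phi_0,\ \sigma=\tau]}\ \ge\ \frac{\Pr[\Phi=\Phi_1]}{\Pr[\Phi=\Phi_0]}.$$
*In particular, let $\mathcal A$ be a family of types. Conditioned on $\sigma$ and on the multiplicities of all types outside $\mathcal A$, the probability that no type in $\mathcal A$ occurs is at most $e^{-r|\mathcal A|}$.*

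*(b) Any $s$ distinct types all occur with probability at most $(2r)^s$.*

Part (a) says that adding clauses can only help a solution that survives them. Part (b) is the substantial direction. A few clauses may eliminate nearly all competing solutions, and so raise the probability of $\tau$ enormously. We show that they can promote only a few solutions in this way.

We use the random-order coupling familiar from min-wise hashing (Broder 1997). We combine it with the linear algebra method for skew set-pair inequalities (Lovász 1977; Frankl 1982; Alon 1985).

*Proof.* (a) The ratio of the left side to the right side is $Z(\Phi_0)/Z(\Phi_1)\ge1$. For the second statement, the conditional law of the multiplicities in $\mathcal A$ has density proportional to $1/Z$ with respect to independent Poisson($r$) variables. This density is smallest at the empty configuration, so it is at most 1 there.

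(b) Order the admissible assignments uniformly at random, independently of $\Phi$. Write $\sigma(F)$ for the first one that satisfies a formula $F$. Then $\sigma(\Phi)$ has the required distribution.

Let the types be $(e_i,T_i)$ for $i=1,\dots,s$. Let $\mathbf c=(c_1,\dots,c_s)$ range over tuples of distinct clauses in which $c_i$ has variable set $e_i$. A Poisson($r$) variable $m$ satisfies $\mathbb E[m f(m)]=r\,\mathbb E f(m+1)$. Applying this to each $c_i$, we see that the probability in question is at most
$$r^s\ \mathbb E\,\#\{\mathbf c:\ \text{each }c_i\text{ has type }(e_i,T_i)\text{ under }\sigma(\Phi+\mathbf c)\}.$$

For a given assignment, at most one tuple has the prescribed types. It therefore suffices to show that, for fixed $\Phi$ and a fixed order, $\sigma(\Phi+\mathbf c)$ takes at most $2^s$ values.

Let these values be $\tau_1,\dots,\tau_N$, listed in order, with $\tau_b=\sigma(\Phi+\mathbf c^b)$. For each $i$, label the $2^k$ assignments to $e_i$ by distinct real numbers. Let $u_i(a)$ be the label of the restriction of $\tau_a$ to $e_i$. Let $v_i(b)$ be the label of the one assignment that falsifies $c_i^b$. Define
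$$M_{ab}=\prod_{i=1}^s\bigl(u_i(a)-v_i(b)\bigr).$$
Then $M_{ab}\neq0$ exactly when $\tau_a$ satisfies all of $\mathbf c^b$. In particular, the diagonal entries are nonzero.

If $a<b$, then $\tau_a$ satisfies $\Phi$ and precedes $\sigma(\Phi+\mathbf c^b)$. It must therefore violate a clause of $\mathbf c^b$, so $M_{ab}=0$. Hence $M$ is triangular and has rank $N$. Expanding the product writes $M$ as a sum of $2^s$ matrices of rank at most one, so $N\le2^s$. ∎

## Analysis

### The typical cluster

We first show that the core is large, even after a few variables are set aside. This way of separating a small set from the core goes back to Alon and Kahale (1997).

Put $y=1/(k\lambda)$. For large $n$ and any $m\ge(1-y)n$,
$$r\binom m{k-1}\ge\lambda(1-y)^{k-1}-o(1)\ge\lambda-1. \tag{3}$$
Let $K_U$ be the largest locked set disjoint from $U$. It depends only on the types disjoint from $U$, and $K_U\subseteq K$. Let $\mathcal G$ be the event that $|K_U|\ge(1-y)n$ for every $U$ with $|U|\le\sqrt n$.

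**Lemma 1** *The probability that $\sigma$ exists and $\mathcal G$ fails is $e^{-\Omega(n)}$.*

*Proof.* Suppose that $U$ violates $\mathcal G$. Run the deletion process starting from the complement of $U$, and let $S$ consist of the first $t=\lfloor yn-\sqrt n\rfloor$ variables deleted. No variable of $S$ has a critical clause whose other variables all lie outside $S\cup U$.

For fixed $S$ and $U$, Theorem 4(a) and (3) bound the probability of this event by $e^{-(\lambda-1)t}$. There are $e^{o(n)}$ choices of $U$ and at most $(en/t)^t$ choices of $S$. The total is $e^{o(n)}(e^2\delta)^t=e^{-\Omega(n)}$. ∎

**Lemma 2** *Let $|U|\le\sqrt n$, and let $L$ be a set of types, each with at least two variables in $U$. Then*
$$\Pr[\mathcal G,\ U\cap K=\emptyset,\ \text{all of }L\text{ occur}]\le(2r)^{|L|}e^{-(\lambda-1)|U|}.$$

*Proof.* Condition on $\sigma$ and on the multiplicities of all types except those with exactly one variable in $U$. This determines $K_U$ and whether $L$ occurs. Suppose that $L$ occurs, which has probability at most $(2r)^{|L|}$ by Theorem 4(b). Suppose also that $|K_U|\ge(1-y)n$.

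Let $\mathcal A$ consist of the types that are critical for a variable of $U$ and have all their other variables in $K_U$. We have not conditioned on any of them. If one occurs, its variable in $U$ belongs to the core. By Theorem 4(a) and (3), none occurs with conditional probability at most $e^{-(\lambda-1)|U|}$. ∎

Both lemmas hold for any admissible set, since they use only Theorem 4.

We now count connected arrangements of free variables. A *pattern* is an ordered rooted forest whose levels alternate between variable nodes and clause nodes, and whose roots and leaves are variable nodes. An *occurrence* of a pattern is a labeling with three properties:

- The variable nodes are labeled by distinct free variables, forming a set $U$.
- The clause nodes are labeled by distinct types that occur in $\Phi$.
- The label $(e,T)$ of a clause node has $T\subseteq U$, and $e$ contains the labels of its neighbors.

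**Lemma 3** *Consider a pattern with $t$ roots and $s\le\sqrt n$ variable nodes. For large $n$, its expected number of occurrences on the event $\mathcal G$ is at most*
$$n^t(16k\lambda)^{s-t}e^{-(\lambda-1)s}.$$

*Proof.* There are at most $n^s$ ways to label the variable nodes. Consider a clause node with $j\ge1$ children. There are $2^{j+1}$ ways to decide which of its neighbors lie in $T$.

Each of its other $k-1-j$ variables is either any variable, declared to lie outside $T$, or one of the $s$ variables of $U$, declared to lie in $T$. So the number of possible labels, multiplied by $2r$, is at most
$$2r\cdot2^{j+1}\binom{n+s}{k-1-j}\le(1+o(1))\,2^{j+2}\lambda\,(k/n)^j\le(16k\lambda/n)^j .$$
The values of $j$ sum to $s-t$. Now apply Lemma 2 to each labeling. ∎

*Proof of Theorem 1.* (a) The bound on the core is Lemma 1 with $U=\emptyset$.

Put $s_0=6\ln n/\kappa$, and suppose that some component has more than $s_0$ variables. Start from one of them. Repeatedly choose a residual clause that contains both a chosen variable and an unchosen free variable, and choose all its free variables. Stop when more than $s_0$ variables have been chosen.

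This gives an occurrence of a pattern with one root and $s$ variable nodes, where $s_0<s\le s_0+k$. Such a pattern has fewer than $2s$ nodes, so there are at most $16^s$ of them. We have $256e\delta\le e^{-\kappa/2}$. By Lemma 3, the probability on $\mathcal G$ is therefore at most
$$\sum_{s>s_0}n(256e\delta)^s\le2n\,e^{-\kappa s_0/2}=2n^{-2}.$$

(b) The cluster is a product of at most $n$ connected graphs $G_i$, each with at most $2^{s_0}$ vertices. The Laplacian of a connected graph on $N$ vertices has all its nonzero eigenvalues at least $N^{-2}$. To see this, join each pair of vertices by a path and apply Cauchy–Schwarz. So each $G_i$ has gap at least $\gamma=4^{-s_0}$.

We have $P=I-\Delta/n$, where $\Delta$ is the Laplacian of the product. The product has degree at most $yn\le n/2$, so the eigenvalues of $P$ lie in $[0,1]$.

Choose an eigenbasis $(\varphi_{ij})_j$ for each $G_i$, orthonormal for the uniform distribution. Then $\sum_j\varphi_{ij}(x)^2=|G_i|$ at every vertex $x$. Products of these functions form an eigenbasis of $\Delta$, and their eigenvalues add. Using $1-x\le e^{-x}$ and Cauchy–Schwarz in each factor, we obtain
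$$\bigl|\,|C|P^t(\tau,\tau')-1\,\bigr|\le\bigl(1+2^{s_0}e^{-\gamma t/n}\bigr)^n-1 .$$
Since $4^{s_0}\le n^{8.4/\kappa}$, we have $\gamma t/n\ge n^{0.6/\kappa}$. The right side is then at most $1/n$ for large $n$.

(c) Compute the core by deletion, enumerate each $G_i$ by breadth-first search, and multiply the sizes. ∎

### Traps

Both lower bounds use one 2-CNF formula. It is a two-sided, bounded-degree relative of the example on which Wei, Erenrich, and Selman showed SA to be slow.

The variables of the *trap* of depth $h$ are the $s=2^{h+1}-1$ nodes of a complete binary tree. Let the root be $z$, with children $a$ and $b$. The clauses are
$$\neg z\vee a,\qquad z\vee b,\qquad \neg u\vee v\quad\text{for each }u\neq z\text{ and each child }v\text{ of }u.$$

If $z$ is true, the whole subtree of $a$ must be true. If $z$ is false, the whole subtree of $b$ must be true. By symmetry, the two values of $z$ have the same number $N$ of solutions. We have $N\ge2^{s/4}$, because the leaves of the unforced subtree are arbitrary when its other nodes are false.

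The solution graph is connected, since variables can be made true from the leaves upward. Exactly one of its edges flips $z$.

**Lemma 4** *Suppose that a cluster is the Cartesian product of the solution graph of a trap on $s$ variables with another graph, and that $t=o(n2^{s/4})$. From all but an $o(1)$ fraction of starting points, the walk stays at total variation distance at least $1/3$ from uniform up to time $t$.*

*Proof.* From a uniform start, each step flips $z$ with probability $1/(nN)$. By Markov's inequality, from all but an $o(1)$ fraction of starts, the probability of flipping $z$ by time $t$ is $o(1)$. But $z$ is true on exactly half of the cluster. ∎

We next show that a typical cluster contains a trap of logarithmic size. Such slowing by rare regions is known in physics as a Griffiths effect (Griffiths 1969).

*Proof of Theorem 2.* Put $\mu=ne^{-\lambda}$. By (1), $\mu\ge n2^{-k}$. We proceed in three steps.

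*Many variables have no critical clause.* Let $\alpha_1=2^k\ln2-0.9$. By (2), $\alpha_1<\alpha_s$ for large $k$. Put
$$Z_0=\tfrac12\exp\bigl((\alpha_1-\alpha)n2^{-k}\bigr).$$
We claim that $\Pr[0<Z<Z_0]=o(1)$. This is trivial if $\alpha\ge\alpha_1$. Otherwise, add independent clauses to reach density $\alpha_1$. If $Z<Z_0$, the expected number of surviving solutions is below $1/2$. So $\Pr[Z<Z_0]$ is at most twice the probability of unsatisfiability at density $\alpha_1$, which proves the claim.

A fixed assignment is a solution with probability $\exp(-\alpha n2^{-k})$. Given that it is, the number of variables with no critical clause is binomial with mean $\mu$. By the Chernoff bound, this number is at most $\mu/100$ with probability at most $e^{-0.94\mu}$. Hence $\sigma$ has at most $\mu/100$ such variables with probability at most
$$o(1)+Z_0^{-1}\,2^n\exp(-\alpha n2^{-k}-0.94\mu)\le o(1)+2\exp(-0.04\,n2^{-k})=o(1).$$
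All such variables are free.

*Few free variables lie in residual clauses.* Let $X$ be the number that do, and let $\ell=\lceil\ln n\rceil$. Take an ordered $\ell$-tuple of these variables from distinct components. Attach to each of them one residual clause, together with that clause's other free variables. This gives an occurrence of a pattern with $\ell$ roots. By Lemma 3, the expected number of such tuples on $\mathcal G$ is at most
$$\Bigl(ne^{1-\lambda}\sum_{j\ge1}(16e\delta)^j\Bigr)^\ell\le(240\,\delta\mu)^\ell .$$

If Theorem 1(a) holds and $X\ge1000\delta\mu$, there are at least $(960\delta\mu)^\ell$ tuples. So w.h.p. $X<1000\delta\mu\le\mu/200$.

Let $I$ be the set of free variables that lie in no residual clause. The first two steps show that w.h.p. $|I|\ge\mu/200$. Note that the variables of $I$ have no critical clauses.

*Some component is a trap.* Let $s=2^{h+1}-1$ be as large as possible subject to $s\le\ln n/(4\kappa)$. Then $s\ge\ln n/(8\kappa)-1$. Rename literals so that $\sigma$ is the all-true assignment. Call a component a trap if its residual clauses, with the core variables removed, form exactly one copy of the trap of depth $h$.

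Let $\mathcal E$ be the set of pairs $(\Phi,\sigma)$ for which $\mathcal G$ holds, $|I|\ge\mu/200$, and no component is a trap. Given such a pair, place the $s$ trap variables injectively in $I$. Pad each of the $s-1$ trap clauses with $k-2$ false literals on core variables. This gives a set $L$ of new clauses, all satisfied by $\sigma$.

Adding $L$ does not change the core. Indeed, suppose that a locked set contains a trap variable, and take one that is closest to the root. Its only possible critical clause contains its parent, which is a contradiction. So every locked set avoids the trap variables, and was therefore locked before.

It follows that $(\Phi+L,\sigma)$ has exactly one trap component. From this component we can recover $L$ and $\Phi$. By Theorem 4(a), the pair $(\Phi+L,\sigma)$ is at least $r^{s-1}$ times as likely as $(\Phi,\sigma)$.

At most $2^s$ placements give the same $L$. Also, $r\binom{|K|}{k-2}\ge k\lambda/(4n)$ for large $n$. Thus the number of sets $L$, multiplied by $r^{s-1}$, is at least
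$$W=2^{-s}\Bigl(\frac{\mu}{400}\Bigr)^s\Bigl(\frac{k\lambda}{4n}\Bigr)^{s-1}=\frac{4n}{k\lambda}\Bigl(\frac\delta{3200}\Bigr)^s\ge\frac{4n}{k\lambda}e^{-2\kappa s}\ge\frac{4\sqrt n}{k\lambda}.$$
All the pairs $(\Phi+L,\sigma)$ are distinct, so $W\Pr[\mathcal E]\le1$. Hence $\Pr[\mathcal E]=o(1)$.

So w.h.p. $C(\sigma)$ has a trap as a factor. This is a property of the cluster, and $\sigma$ is uniform given its cluster. Finally, $2^{s/4}=\Omega(n^{\ln2/(32\kappa)})$ and $\ln2/32>1/50$. Lemma 4 completes the proof. ∎

### Exceptional clusters

To obtain a much larger trap, we prescribe the values of the variables around it. The next lemma shows that this keeps the formula satisfiable. The idea of replacing unit clauses by $k$-clauses is due to Friedgut (1999).

**Lemma 5** *Let $\alpha<\alpha_s$, and prescribe the values of $w\le n^{1/(k+2)}$ fixed variables. W.h.p., $\Phi$ has a solution with these values.*

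*Proof.* By symmetry, we may instead add $w$ independent random unit clauses, which w.h.p. involve distinct variables. Put $\eta=1/(w\ln n)$ and $m=\lceil(2/\eta)^k\ln(1/\eta)\rceil$.

Let $S$ be a nonempty set of assignments, and suppose that a fraction $\phi$ of the $2n$ literals are false throughout $S$. A random unit clause eliminates all of $S$ with probability $\phi$. If $\phi>\eta$, a random $k$-clause does so with probability at least $(\eta/2)^k$. In that case $m$ random $k$-clauses do so with probability at least $1-\eta$.

Therefore, whatever the value of $\phi$, replacing one unit clause by $m$ random $k$-clauses lowers the probability of unsatisfiability by at most $\eta$. After $w$ replacements, we have lost $w\eta=o(1)$ and added $wm=o(n)$ clauses. The resulting formula is w.h.p. satisfiable. ∎

*Proof of Theorem 3.* Put $d=k\alpha=2^k\lambda$, $h=\lfloor c_0\ln n\rfloor$, and $H=2h+1$. Explore the formula to depth $H$ from $\lceil\ln n\rceil$ fixed variables. That is, reveal all clauses that contain a variable at distance less than $H$ from one of them.

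For small enough $c_0>0$, Markov's inequality shows that w.h.p. we meet at most $n^{1/(k+3)}$ variables. The exploration can then be coupled, w.h.p., with disjoint independent branching trees. In these trees, each literal of a variable lies in Poisson($d/2$) child clauses, and each clause has $k-1$ new child variables. A variable at depth $i$ has *height* $H-i$. Variables of height 0 form the *boundary*.

*Finding a suitable tree.* Declare every boundary variable *good*. Call a clause *full* if all its children are good. A variable of positive height is good if both of the following hold:

- Each of its child clauses has a good child.
- Each of its two literals lies in at least $k$ full child clauses.

Let $q_j$ be the probability that a variable of height $j$ is not good. If $q_j\le1/(2k)$, then
$$q_{j+1}\le d\,q_j^{k-1}+2\Pr[\mathrm{Poisson}(d/4)<k]\le1/(2k).$$
Here we used $2^k\le d\le k2^k$ and $k\ge30$. So w.h.p. one of the roots is good. Call it $z$.

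*Building the trap.* Choose one full child clause for each literal of $z$. In each of them, select one child as a trap variable. Say that a trap variable is *on* when it satisfies its parent clause.

For every trap variable at depth $1,\dots,h-1$, choose two full child clauses in which its literal is false when it is on. Again select one child of each as a trap variable. Call all the chosen clauses *trap clauses*.

Now *pin* some further variables to fixed values, as follows.

1. Pin all the other children of trap clauses so that their literals in those clauses are false.
2. In every other child clause of a trap variable, including $z$, pin a good child so that its literal is true.
3. For each pinned variable of positive height, choose $k$ full child clauses containing its true literal. Pin all their children so that their literals are false, and continue recursively.

Call the variables pinned by rules 1 and 2 *anchors*. They have height at least $h$.

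Turn all non-root trap variables on, and give $z$ either value. Every explored clause not yet considered has only unassigned children, so we can satisfy it by setting one of them. Give any remaining explored variables arbitrary values.

*Extending the assignment.* The unrevealed clauses form a fresh random formula $\Phi'$ on the boundary and the unexplored variables. It has $n-o(n)$ variables and parameter $\lambda-o(1)$.

Declare an assignment to $\Phi'$ admissible if it has the chosen boundary values. By Lemma 5, an admissible solution w.h.p. exists. Choose one uniformly, and let $K'$ be its core in $\Phi'$. Together with the explored values, it gives a solution $\tau$ of $\Phi$.

By Lemmas 1 and 2, there is an event $\mathcal G'$, failing with probability $o(1)$, such that every set $U$ of boundary variables satisfies
$$\Pr[\mathcal G',\ U\cap K'=\emptyset]\le e^{-(\lambda-2)|U|}.$$

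Call a pinned boundary variable *secure* if it lies in $K'$. Call any other pinned variable secure if one of its $k$ chosen clauses has only secure children. The secure variables together with $K'$ form a locked set for $\tau$.

Suppose that an anchor of height $j$ is not secure. Each of its $k$ clauses has an insecure child, and so on down the tree. This yields $k^j$ boundary variables outside $K'$. The number of possible choices is at most $k^{k+k^2+\dots+k^j}\le(2k)^{k^j}$. So on $\mathcal G'$, the probability is at most
$$(2k\,e^{2-\lambda})^{k^j}\le2^{-k^h}.$$
Since $k^h=n^{\Omega(1)}$, a union bound shows that w.h.p. all anchors are secure. They are then constant on the cluster of $\tau$.

Fix the anchors at their values. Every clause containing a trap variable is now either satisfied or reduced to a clause of the trap of depth $h$, up to renaming literals. So the cluster of $\tau$ has that trap as a Cartesian factor. The trap has $s=2^{h+1}-1=n^{\Omega(1)}$ variables, and Lemma 4 proves the theorem. ∎

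## Conclusions

For large $k$, we have described the second phase of hybrid sampling from just above the predicted onset of freezing up to the satisfiability threshold. In the cluster of a typical solution, zero-temperature SA reaches near-uniformity in $n^{1+\Theta(1/\kappa)}$ steps, and the size of the cluster can be computed exactly. Exceptional clusters are far slower. Thus the remaining obstacle to near-uniform sampling in total variation is the choice of cluster.

Two cases remain open. One is small $k$, including the 3-SAT instances used in experiments. The other is the range of densities between reconstruction and the lower limit in (1). Theorem 4 holds in both cases, and it may be useful for other questions about uniformly random solutions.
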